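# Hadamard Well-posedness of Infimal Convolution and the Critical Exponent for Partial Regularity of Planar Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a planar convex body with smooth, positively curved boundary and with the origin in its interior, and let $g=\|\cdot\|_K^p/p$. We find a critical exponent $p_K$, determined by an eigenvalue attached to $K$. For $1<p<p_K$, the optimal map for the cost $g$ between continuous positive densities on bounded open sets is continuous outside a relatively closed null set. Equivalently, the associated infimal convolution problem is Hadamard well-posed for almost every parameter. For $p>p_K$ this fails, even for $C^\infty$ densities arbitrarily close to a constant. For the disc $p_K=2$. Thus, for $p>1$, partial regularity for the cost $|x-y|^p$ holds in the plane exactly when $p\le2$, and it fails in every dimension $n\ge2$ when $p>2$.

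## 1. Infimal convolution problem

Let $K\subset\mathbb R^2$ be a compact convex set with $0\in\operatorname{int}K$, whose boundary is $C^\infty$ with positive curvature. Symmetry is not assumed. Denote its Minkowski gauge by $\|\cdot\|_K$ and its support function by $h$. Fix $1<p<\infty$, put $q=p/(p-1)$, and set
$$g(z)=\tfrac1p\|z\|_K^p,\qquad H(\xi)=g^*(\xi)=\tfrac1q h(\xi)^q .$$
For a lower semicontinuous $f:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ with nonempty bounded domain, we study

$$\mathcal P_{f,g}:\quad\text{minimize } f(x)+g(y-x)\text{ over }x\in\mathbb R^2\text{ with parameter }y\in\mathbb R^2 .$$

Solutions exist, and the optimal value $u=f\Box g$ is locally Lipschitz. If $x$ is a solution at $y$, then $f(x)+g(\cdot-x)$ touches $u$ from above at $y$. So for almost every $y$ the solution is unique and equals
$$x(y)=y-\nabla H(\nabla u(y)).$$

Let $\rho_0,\rho_1$ be compactly supported densities of equal mass. We say that $\mathcal P_{f,g}$ *transports* $\rho_1$ to $\rho_0$ if $x(\cdot)$ pushes $\rho_1$ forward to $\rho_0$. Then $x(\cdot)$ is the unique optimal map for the cost $g(y-x)$, and every such optimal map arises in this way [2].

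**Example 1.** For $p=2$ and symmetric $K$, the function $f\Box g$ is the Moreau envelope of $f$ in a normed plane.

**Example 2.** For the unit disc $K$, the maps $x(\cdot)$ are the optimal maps for the Wasserstein distance $W_p$.

## 2. Well-posedness

We use the terminology of Ivanov [1]. *Tykhonov well-posedness* at $y$ means that there is exactly one solution and that all minimizing sequences converge to it. *Hadamard well-posedness* at $y$ means that the solution is unique for all parameters near $y$ and depends continuously on the parameter at $y$.

Let $\Sigma$ be the set of parameters with more than one solution. It is always a null set, but it may be dense. We ask whether $\overline\Sigma$ is null when the problem transports one regular density to another. In optimal transport this property is called *partial regularity*.

## 3. Subdifferentials

In [1], the exact formula for Fréchet subdifferentials
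$$\partial^F(f\Box g)(y)=\partial^Ff(x)\cap\partial^Fg(y-x),\tag{1}$$
where $x$ is the solution at $y$, is derived in Banach spaces from Lipschitz approximate well-posedness. For our kernels it fails exactly on $\Sigma$.

**Proposition 1.** *The following are equivalent:*

*(a) $y\notin\Sigma$;*

*(b) $\mathcal P_{f,g}$ is Tykhonov well-posed at $y$;*

*(c) $x(\cdot)$ has an essential limit at $y$;*

*(d) $u$ is differentiable at $y$;*

*(e) formula (1) holds for a solution $x$ at $y$.*

*Moreover, $\mathcal P_{f,g}$ is Hadamard well-posed at $y$ if and only if $y\notin\overline\Sigma$.*

*Proof.* The sublevel sets of $f$ are compact, and the solution multifunction has closed graph. This gives (a)⇔(b), (a)⇒(c) and the last assertion. Under (c), $\nabla u$ has an essential limit at $y$, so (d) holds. We have already seen that (d)⇒(a). The right side of (1) is always $\{\nabla g(y-x)\}$. Since a $C^1$ function touches $u$ from above at $y$, the left side is empty unless (d) holds. Hence (d)⇔(e). ∎

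## 4. Main results

Write $h(\theta)=h(\cos\theta,\sin\theta)$ and consider Hilbert's operator from Brunn–Minkowski theory (see [3]):
$$\Delta_Ka=\frac{(h^2a')'}{h(h+h'')}.$$
On $2\pi$-periodic functions, $-\Delta_K$ has eigenvalues $0=\lambda_0<\lambda_1=\lambda_2=1<\lambda_3\le\lambda_4<\lambda_5\le\cdots$. For this period, and likewise for any multiple of it, the eigenfunctions with indices $2k-1$ and $2k$ have exactly $2k$ zeros per period, all simple [4, Ch. 8]. Define
$$p_K=\frac{\lambda_4}{\lambda_4-2}\ \text{ if }\lambda_4>2,\qquad p_K=+\infty\ \text{ otherwise.}$$
Thus $p<p_K$ means $2q>\lambda_4$, and $p>p_K$ means $2q<\lambda_4$.

**Theorem 1.** *Let $1<p<p_K$, and let $\mathcal P_{f,g}$ transport $\rho_1$ to $\rho_0$.*

*(a) Suppose that each $\rho_i$ is continuous and positive on a bounded open set $\Omega_i\subset\mathbb R^2$ and vanishes outside it. Then $\mathcal P_{f,g}$ is Hadamard well-posed at almost every $y\in\Omega_1$.*

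*(b) Let $A$ be a compact subset of a bounded open set $\Omega\subset\mathbb R^2$. There is $\delta=\delta(K,p,A,\Omega)>0$ with the following property. If both densities vanish outside $\Omega$ and $|\rho_i-1|\le\delta$ on $\Omega$, then $\mathcal P_{f,g}$ is Hadamard well-posed at every point of $A$.*

Partial regularity is due to Figalli and Kim [5] for the Euclidean quadratic cost, and to De Philippis and Figalli [6] for twisted $C^2$ costs with invertible mixed Hessian; see also [7], [8]. For $p\ne2$, the Hessian of $g$ degenerates or blows up at zero displacement. Goldman and Koch [9] obtained partial regularity for such costs away from the fixed points of the map. Theorem 1 includes the fixed points. The next theorem shows that this requires a restriction on $p$.

**Theorem 2.** *Let $p>p_K$, let $\Omega$ be the unit disc, and let $\varepsilon>0$ and $k\in\mathbb N$. There are a positive $\rho_0\in C^\infty(\overline\Omega)$ with $\|\rho_0-1\|_{C^k}<\varepsilon$ and a function $f$, continuous on $\overline\Omega$ and $+\infty$ elsewhere, such that $\mathcal P_{f,g}$ transports $\rho_1=\mathbf 1_\Omega$ to $\rho_0$ and*
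$$|\Omega\setminus\overline\Sigma|<\varepsilon .$$

Loeper [10] showed that smooth densities can have discontinuous optimal maps when the Ma–Trudinger–Wang condition fails. For the nondegenerate costs treated there, the discontinuities still lie in a closed null set by [6]. In Theorem 2 their closure fills all but an arbitrarily small part of the domain.

**Corollary 1.** *Consider the cost $|x-y|^p$, $1<p<\infty$, and continuous densities bounded away from $0$ and $\infty$ on bounded open subsets of $\mathbb R^n$. For $n=2$, every optimal map is continuous outside a relatively closed null set if and only if $p\le2$. For $p>2$ this property fails in every dimension $n\ge2$, even for $C^\infty$ densities on one convex domain.*

*Proof.* For the disc, $\lambda_4=4$ and $p_K=2$. The case $p=2$ is in [6]. For $n>2$, take the product of the example in Theorem 2 with the identity map of $(0,1)^{n-2}$. It is optimal because projection onto the first two coordinates does not increase the cost. ∎

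**Corollary 2.** *The conclusion of Theorem 2 holds for the Moreau envelope ($p=2$) in some norms on $\mathbb R^2$ whose unit circles are arbitrarily $C^\infty$-close to the Euclidean one.*

*Proof.* Take $h=1+t\cos4\theta$ with small $t>0$. The forms $\int h^2a'^2$ and $\int h(h+h'')a^2$ are diagonal in the basis $\cos2\theta,\sin2\theta$, with quotients $4\pm24t+O(t^2)$. First-order perturbation theory gives $\lambda_4=4+24t+O(t^2)$, so $p_K<2$. ∎

**Remark 1.** The threshold arises as follows. Where the optimal map is continuous and both densities equal $1$, the displacement is a Lipschitz function of the midpoint $(x+y)/2$. In the plane this function is exactly of the form $V=\nabla H(\nabla\varphi)$, where
$$\operatorname{div}\nabla H(\nabla\varphi)=0.\tag{2}$$
For $p>p_K$, equation (2) has a saddle at which $V$ is not Lipschitz. An optimal map that follows this saddle closely enough at large distances must therefore be discontinuous.

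**Remark 2.** We do not treat $p=p_K$ for general $K$, or $1<p<2$ in dimensions $n\ge3$.

## 5. Optimal plans

Constants $C$, and those implicit in $\asymp$, depend only on $K$ and $p$. We write $B_r(y)$ for a Euclidean disc, $B_r=B_r(0)$, and
$$D(z,a)=g(z)-g(a)-\langle\nabla g(a),z-a\rangle .$$
The eigenvalues of $\nabla^2g(z)$ are $\asymp|z|^{p-2}$. This gives the standard estimates
$$\begin{gathered}D(z,a)\asymp g(z)+g(a)-2g\big(\tfrac{z+a}2\big)\asymp(|z|+|a|)^{p-2}|z-a|^2,\\ |\nabla g(z)-\nabla g(a)|\asymp(|z|+|a|)^{p-2}|z-a|,\qquad D(z,a)\le C\big(D(z,b)+D(b,a)\big).\end{gathered}\tag{3}$$

Let $\pi$ be the optimal plan with marginals $\rho_0(x)\,dx$ and $\rho_1(y)\,dy$. We call the points $(x,y)$ of its compact support *pairs*, and $z=y-x$ their *displacements*. We use the following facts [2], [11].

- There are Lipschitz *potentials* with $u_1(y)-u_0(x)\le g(y-x)$ on $\operatorname{spt}\rho_0\times\operatorname{spt}\rho_1$, and equality on pairs.
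- Almost every $x$, and almost every $y$, belongs to at most one pair. We write $z(y)$ for the displacement at $y$.
- On pairs, $\nabla u_0(x)$ and $\nabla u_1(y)$ equal $\nabla g(z)$ at interior points of the supports where these gradients exist.

Let $\Sigma(\pi)$ be the set of $y$ belonging to more than one pair. By Proposition 1(c), it agrees with $\Sigma$ on any open set where $\rho_1>0$. Dilations preserve optimality.

The first lemma is a form of Mather's shortening lemma [11, Ch. 8]. Related estimates appear in [12], [13].

**Lemma 1.** *There is $C_0\ge1$ such that, for any two pairs and $0<t<1$,*
$$\min(t,1-t)\,|z-z'|\le C_0\,|(y-tz)-(y'-tz')|.$$

*Proof.* Put $s=\min(t,1-t)$, $a=(z+z')/2$, $w=(z-z')/2$ and $d=(y-tz)-(y'-tz')$. Let two particles traverse the two segments in unit time. During the interval of length $2s$ centred at time $1-t$, let each cross to the other segment. Their velocities are then $a\pm d/2s$. Optimality and Jensen's inequality give
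$$g(a+w)+g(a-w)\le g(a+d/2s)+g(a-d/2s).$$
By (3), $\omega(|w|)\le C\omega(|d|/2s)$, where $\omega(r)=(|a|+r)^{p-2}r^2$. It remains to use $\omega(\Lambda r)\ge\Lambda^{\min(p,2)}\omega(r)$ for $\Lambda\ge1$. ∎

**Lemma 2.** *Let $\pi_k$ be optimal plans with $\rho_1>0$ on $B_1$. Suppose $a_k\in\mathbb R^2$ and $z_k-a_k\to0$ in measure on $B_1$. Then, for each $R<1$, we have $z-a_k\to0$ uniformly over the pairs of $\pi_k$ with $y\in B_R$ or $x+a_k\in B_R$.*

*Proof.* Suppose such pairs have $w=z-a_k$ with $|w|\ge c>0$ along a subsequence. Put $d=\frac12\min(c,1-R)$. Choose $t$ with $\min(t,1-t)|w|=d$ and $y-tw\in B_{R+d}$. Convergence in measure supplies pairs with $y'-(y-tw)\to0$ and $z'-a_k\to0$. In Lemma 1 the left side then tends to $d$ and the right side to $0$. ∎

Let $E$ be the set of midpoints $m=(x+y)/2$ of pairs. By Lemma 1, the displacement is a $2C_0$-Lipschitz function $v(m)$ on $E$. Put
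$$T_0=\mathrm{id}-\tfrac12v,\qquad T_1=\mathrm{id}+\tfrac12v,\qquad \psi(m)=\min_{x\in\operatorname{spt}\rho_0}\big[u_0(x)+\tfrac12g(2(m-x))\big].$$
Convexity gives $\psi(m)\ge u_1(y)-\frac12g(2(y-m))$ for all $m\in\mathbb R^2$ and $y\in\operatorname{spt}\rho_1$. Hence, for $m\in E$, $v=v(m)$ and every $b\in\mathbb R^2$,
$$-\tfrac12D(v-2b,v)\le\psi(m+b)-\psi(m)-\langle\nabla g(v),b\rangle\le\tfrac12D(v+2b,v).\tag{4}$$
In particular, $\nabla\psi=\nabla g(v)$ on $E$.

Conversely, any continuous $\psi$ of growth $o(|m|^p)$ defines continuous functions
$$u_0(x)=\sup_m\big[\psi(m)-\tfrac12g(2(m-x))\big],\qquad u_1(y)=\inf_m\big[\psi(m)+\tfrac12g(2(y-m))\big].\tag{5}$$
Taking $m=(x+y)/2$ shows that $u_1(y)-u_0(x)\le g(y-x)$. If $(m,v)$ satisfies (4), then $u_0(m-v/2)=\psi(m)-g(v)/2$ and $u_1(m+v/2)=\psi(m)+g(v)/2$, so equality holds at these two points.

**Lemma 3.** *If $O\subset E$ is open and $\rho_i=1$ a.e. on $T_i(O)$ for $i=0,1$, then $\operatorname{div}v=0$ in $O$. Thus $\psi$ solves (2) in $O$.*

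*Proof.* Let $A\subset O$ be Borel. By almost everywhere injectivity and the area formula, the mass of the pairs with midpoint in $A$ equals $|T_i(A)|=\int_A|\det\nabla T_i|$ for both $i$. By Lemma 1, $I+\tau\nabla v$ is invertible for $|\tau|<\frac12$, so both determinants are nonnegative. They therefore agree almost everywhere. In the plane,
$$\det(I+\tfrac12\nabla v)-\det(I-\tfrac12\nabla v)=\operatorname{div}v.\qquad∎$$

We use the following result of De Philippis and Figalli [6, Theorem 4.3]. Here a $c$-convex function is a supremum of functions $-c(\cdot,X)+\mathrm{const}$.

> There is $\delta_0>0$ with the following property. Let $C_1,C_2$ be closed sets with $B_{1/3}\subset C_i\subset B_3$, and let $\sigma_i$ be densities supported on $C_i$. Let $U$ be $c$-convex, with a $c$-subdifferential that maps $C_1$ into $B_3$ and transports $\sigma_1$ to $\sigma_2$. Suppose that $\|\sigma_i-\mathbf 1_{C_i}\|_\infty$, $\|c(Y,X)+\langle Y,X\rangle\|_{C^2(B_3\times B_3)}$ and $\|U-\frac12|Y|^2\|_{C(B_3)}$ are at most $\delta_0$. Then $U$ is $C^1$ near the origin.

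**Lemma 4.** *Let $\pi_k$ be optimal plans, $a_k\neq0$ and $r_k/|a_k|\to0$. Use the coordinates $X=(x+a_k)/r_k$ and $Y=y/r_k$. Suppose that in these coordinates both densities converge locally uniformly to positive constants. Suppose also that, for an invertible matrix $M$ and every $R$, we have $X-MY\to0$ uniformly over pairs with $|X|\le R$ or $|Y|\le R$. Then $0\notin\overline{\Sigma(\pi_k)}$ for large $k$.*

*Proof.* It suffices to argue along a subsequence. The rescaled plan is optimal for the cost $g_k(Y-X)$, where
$$g_k(w)=\frac{D(a_k+r_kw,a_k)}{|a_k|^{p-2}r_k^2}\to Q(w)=\tfrac12\langle Sw,w\rangle\quad\text{in }C^2_{\rm loc}$$
and $S$ is positive definite. Let $u_0,u_1$ be the corresponding potentials, and set
$$c=g_k(Y-X)-Q(X)-Q(Y),\qquad U=Q-u_1,\qquad \widetilde U=Q+u_0.$$
Then $U(Y)+\widetilde U(X)+c(Y,X)\ge0$, with equality on pairs. Also $c\to-\langle SY,X\rangle$ in $C^2_{\rm loc}$, while $\nabla U\to SMY$ and $\nabla\widetilde U\to SM^{-1}X$ in $L^\infty_{\rm loc}$. So $SM$ is symmetric. It is positive definite, because it is invertible and optimality gives monotonicity in the limit.

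In the variables $(SM)^{1/2}Y$ and $(SM)^{-1/2}SX$, the limits of $c$ and $M$ become $-\langle Y,X\rangle$ and $I$. Mass balance shows that the two limit densities now agree, and we normalize them to $1$. After adjusting a constant, $U\to\frac12|Y|^2$ and $\widetilde U\to\frac12|X|^2$.

Let $C_1=\overline B_1$, and let $C_2$ be the set of $X$ paired with points of $C_1$. For large $k$ we have $B_{1/3}\subset C_2\subset B_2$. By almost everywhere injectivity, the marginals of the restricted plan are the restrictions of the densities. The quoted theorem applies to $\max_{|X|\le3}[-c(\cdot,X)-\widetilde U(X)]$, which equals $U$ on $B_2$. Thus $u_1$ is differentiable near $0$, and its gradient determines the pair. ∎

## 6. The limit equation

The next lemma uses the hodograph method of Iwaniec and Manfredi [14], who treated the Euclidean case.

**Lemma 5.** *(a) Let $\varphi\in W^{1,q}_{\rm loc}$ solve (2) in a disc centred at $0$. Then $V=\nabla H(\nabla\varphi)$ is continuous. If $p<p_K$ and $V(0)=0$, then $V(y)=o(|y|)$.*

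*(b) If $p>p_K$, equation (2) has a homogeneous solution $\varphi\in C^1(\mathbb R^2)$, smooth off $0$, such that $V$ vanishes only at $0$ and is positively homogeneous of some degree $\gamma\in(0,1)$.*

*Proof.* An invertible $2\times2$ matrix is trace-free exactly when its inverse is. So, where $\nabla^2\varphi$ is invertible, (2) is equivalent to
$$\operatorname{tr}\big((\nabla^2H)^{-1}\nabla^2U\big)=0$$
for the Legendre transform $U(\xi)=\langle\xi,y\rangle-\varphi(y)$, where $\xi=\nabla\varphi(y)$ and $y=\nabla U(\xi)$.

Write $\xi=t\,(\cos\theta,\sin\theta)/h(\theta)$. In the basis $\xi_t,\xi_\theta$, the form $\nabla^2H$ is diagonal with entries $(q-1)t^{q-2}$ and $t^q(h+h'')/h$. Using $\xi_{\theta\theta}=-2\frac{h'}h\xi_\theta-\frac{h+h''}ht\,\xi_t$, the equation becomes
$$\frac{t^2U_{tt}}{q-1}+tU_t+\Delta_KU=0.\tag{6}$$
If $-\Delta_Ka=\lambda a$, then $t^sa(\theta)$ solves (6) when
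$$\Lambda(s):=\frac{s(s-1)}{q-1}+s=\lambda .$$
The function $\Lambda$ increases on $[1,\infty)$, and $\Lambda(q)=2q$.

For $s>1$ the gradient $t^{s-1}(sa\nabla t+a'\,t\nabla\theta)$ of $t^sa$ does not vanish. Suppose $a$ has period $2\pi N$ and $2k$ zeros per period. Over one period the positively oriented frame $(\nabla t,t\nabla\theta)$ turns $N$ times, and the vector $(sa,a')$ turns $-k$ times. So the gradient has winding number $N-k$.

(b) Take an eigenfunction $a$ for $\lambda_4$, the root $s>q$ of $\Lambda(s)=\lambda_4$, and $U=t^sa$. The matrix $\nabla^2U$ is nonzero, since $\nabla^2U\,\xi=(s-1)\nabla U$. The trace condition then forces $\det\nabla^2U<0$. Thus $\nabla U$ is a homogeneous local diffeomorphism with winding number $-1$, hence a diffeomorphism of the punctured plane. The Legendre transform $\varphi$ of $U$ solves (2) off $0$, with $\gamma=(q-1)/(s-1)<1$. It also solves (2) across $0$, since $V$ is bounded there.

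(a) Mollify $H$. The mollified Hessians have uniformly bounded eigenvalue ratio. The corresponding solutions on a smaller disc, with boundary values $\varphi$, are smooth inside it and converge weakly to $\varphi$ in $W^{1,q}$. They satisfy $|\nabla^2\varphi_j|^2\le-C\det\nabla^2\varphi_j$. Their reflected gradients are therefore uniformly quasiregular and bounded in $L^q$. By compactness [15], the reflected gradient of $\varphi$ is quasiregular or constant. In particular it is continuous.

Suppose $\nabla\varphi(0)=0$, $\varphi(0)=0$ and $\varphi$ is not constant. By Stoilow factorization [15], $\nabla\varphi$ is an orientation-reversing $N$-fold covering of $\{0<t<t_0\}$ by a punctured neighbourhood of $0$. There $\varphi$ is smooth. Its Hessian is invertible there as well. Indeed, a singular Hessian would vanish by the trace condition, and the Hartman–Wintner theorem [16] would then give $\nabla\varphi$ local degree at most $-2$.

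So $U$ is a nonzero smooth solution of (6), of period $2\pi N$ in $\theta$, and $U=o(t)$. Expand it in eigenfunctions for this period. Each coefficient solves an Euler equation and is $o(t)$, so it is a multiple of a power $t^{s_j}$ with $s_j>1$. Let $t^sa$ be the nonzero term of lowest order, and $\lambda$ its eigenvalue. Parseval's identity and interior estimates for (6) give
$$y=\nabla U=\nabla(t^sa)+o(t^{s-1}).$$
The curve $\theta\mapsto y(t,\theta)$ has winding number $-1$, so $a$ has $2(N+1)$ zeros.

If $N=1$, then $\lambda\in\{\lambda_3,\lambda_4\}$. If $N\ge2$, the lifted eigenfunction for $\lambda_4$ has $4N>2(N+1)$ zeros, so $\lambda<\lambda_4$. In both cases $\lambda<2q$, hence $s<q$. Therefore $|V|\asymp t^{q-1}=o(t^{s-1})=o(|y|)$. ∎

Next we show that small displacements converge to solutions of the limit equation. Approximation by harmonic gradients goes back to Goldman and Otto [7], and Koch [17] proved a version for $p$-costs. We need a version that allows subtracting a constant displacement, and we prove it by duality.

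**Lemma 6.** *Let $\pi_k$ be optimal plans, $a_k\to0$ and $0<e_k\to0$. Suppose both densities are $1+o(e_k)$ uniformly on $B_2$. Assume one of the following:*

*(i) $a_k=0$; put $\tau_k=e_k^p$ and $G=g$.*

*(ii) $e_k/|a_k|\to0$ and $a_k/|a_k|\to a$; put $\tau_k=|a_k|^{p-2}e_k^2$ and $G(w)=\frac12\langle\nabla^2g(a)w,w\rangle$.*

*Set $G_k(w)=D(a_k+e_kw,a_k)/\tau_k$ and $w_k=(z_k-a_k)/e_k$, and suppose $\int_{B_1}G_k(w_k)\le|B_1|$. Then a subsequence of $w_k$ converges weakly in $L^1(B_1)$ to a field $V$ with $\int_{B_1}G(V)\le|B_1|$. In $B_{1/2}$ we have $\operatorname{div}V=0$ and $V=\nabla G^*(\nabla\varphi)$ for a Sobolev function $\varphi$. Moreover,*
$$\int_{B_\theta}G_k(w_k)\to\int_{B_\theta}G(V)\qquad(0<\theta<\tfrac12).$$

*Proof.* We have $G_k\to G$ in $C^1_{\rm loc}$. With $\alpha=\min(p,2)$ and $\beta=\min(q,2)$, the estimates (3) give
$$|w|^\alpha+|\nabla G_k(w)|^\beta\le C(1+G_k(w)).$$
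Pass to a subsequence with $w_k\rightharpoonup V$ in $L^\alpha(B_1)$. Bounding $G_k$ below by its tangent planes at truncations of $V$ gives
$$\liminf\int\eta\,G_k(w_k)\ge\int\eta\,G(V)\tag{7}$$
for every bounded measurable $\eta\ge0$ on $B_1$.

Translate $\rho_0$ by $a_k$, so that $S_k(y)=y-e_kw_k(y)$ pushes $\rho_1$ to $\rho_0$. Subtract affine functions from the potentials and multiply them by $e_k/\tau_k$. This gives functions $U_0,U_1$, depending on $k$, with
$$U_1(y)-U_0(x)\le e_kG_k\big((y-x)/e_k\big),\tag{8}$$
and with equality for $x=S_k(y)$. Normalize $\int_{B_1}U_1=0$. Since $\nabla U_1=\nabla G_k(w_k)$, the functions $U_1$ are bounded in $W^{1,\beta}(B_1)$. In the plane this space embeds compactly in $L^{\alpha'}$, so we may assume $U_1\to\varphi$ in $L^{\alpha'}(B_1)$.

By Lemma 2, $S_k(y)-y\to0$ uniformly whenever $y$ or $S_k(y)$ lies in $B_{3/4}$. The equality case of (8) then bounds $U_0$ in $L^1(B_{1/2})$.

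Let $0\le\eta\in C_c^\infty(B_{1/2})$. Then $(\eta\circ S_k-\eta)/e_k\rightharpoonup-\langle\nabla\eta,V\rangle$ in $L^\alpha$. Since
$$\int(\eta\circ S_k-\eta)\rho_1=\int\eta(\rho_0-\rho_1)=o(e_k),$$
we obtain $\operatorname{div}V=0$. Integrating the equality in (8) against $(\eta\circ S_k)\rho_1/e_k$ gives
$$\int\eta\,G_k(w_k)=\frac1{e_k}\int\eta\,(U_1-U_0)-\int\varphi\langle\nabla\eta,V\rangle+o(1).$$
For a smooth field $W$, inequality (8) with $y=x+e_kW(x)$ and a change of variables give
$$\limsup\frac1{e_k}\int\eta\,(U_1-U_0)\le\int\eta\,\big(G(W)-\langle\nabla\varphi,W\rangle\big).$$
Optimizing over $W$, we get
$$\limsup\int\eta\,G_k(w_k)+\int\eta\,G^*(\nabla\varphi)\le-\int\varphi\langle\nabla\eta,V\rangle .$$
In particular, $V$ and $\nabla\varphi$ lie locally in dual Lebesgue spaces. As $\operatorname{div}V=0$, the right side equals $\int\eta\langle\nabla\varphi,V\rangle$. Now (7) and Fenchel's inequality force equality throughout. Hence $V=\nabla G^*(\nabla\varphi)$ and $\int\eta\,G_k(w_k)\to\int\eta\,G(V)$. Approximating indicator functions of discs by such $\eta$ finishes the proof. ∎

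## 7. Proof of Theorem 1

For a fixed centre $y_0$, put
$$\mathcal E(a,r)=\frac1{|B_r|}\int_{B_r(y_0)}D(z(y),a)\,dy,\qquad \delta(r)=\max_{i=0,1}\|\rho_i-1\|_{L^\infty(B_{2r}(y_0))}.$$
The first criterion holds for every $p$ and will also be used for Theorem 2.

**Proposition 2.** *There is $\varepsilon_0>0$ such that $y_0\notin\Sigma(\pi)$ whenever*
$$0<|a|\le\varepsilon_0r,\qquad\mathcal E(a,r)\le\varepsilon_0|a|^p,\qquad\delta(r)\le\varepsilon_0|a|/r .$$

*Proof.* Take $y_0=0$. We first claim that there are $\theta\in(0,\frac14)$, $\kappa>0$ and $C$ with the following property. If $e>0$ and
$$|a|\le\kappa r,\qquad e\le\kappa|a|,\qquad\delta(r)\le\kappa e/r,\qquad\mathcal E(a,r)\le|a|^{p-2}e^2,$$
then some $a'$ satisfies $|a'-a|\le Ce$ and $\mathcal E(a',\theta r)\le|a'|^{p-2}(e/2)^2$.

To see this, scale to $r=1$ and take any sequence of such data with $\kappa\to0$. Apply Lemma 6(ii). The limit $V$ solves a linear elliptic equation with constant coefficients. Hence $|V(0)|\le C$ and $|V(y)-V(0)|\le C|y|$ on $B_{1/4}$. For $a_k'=a_k+e_kV(0)$, weak convergence and convergence of the energies give
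$$\frac{\mathcal E(a_k',\theta)}{\tau_k}\to\frac1{|B_\theta|}\int_{B_\theta}G(V-V(0))\le C\theta^2 .$$
Fix $\theta$ with $C\theta^2<\frac18$. The claim follows by contradiction.

Now suppose the proposition fails along a sequence of values $\varepsilon_0\to0$. Put $e=\sqrt{\varepsilon_0}\,|a|$, and iterate the claim with $r_j=\theta^jr$ and $e_j=2^{-j}e$. The resulting vectors satisfy $|a_j-a|\le2Ce=o(|a|)$, and $e_j/r_j$ increases. So the hypotheses persist as long as $2|a|\le\kappa r_j$.

At the first $j$ where this inequality fails, $r_j\asymp|a|$ and $e_j=o(|a|)$. Apply Lemma 2 at scale $r_j$. It gives $|z-a_j|\le\beta r_j$, with $0<\beta\to0$, for all pairs having $y$ or $x+a_j$ in $B_{r_j/2}$. Lemma 4 at scale $\sqrt\beta\,r_j$, with $M=I$, now gives $0\notin\Sigma(\pi)$, a contradiction. ∎

**Proposition 3.** *Let $p<p_K$. There is $\varepsilon>0$ such that $y_0\notin\Sigma(\pi)$ whenever*
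$$\mathcal E(0,r)\le(\varepsilon r)^p,\qquad\delta(r)\le\varepsilon^2.\tag{9}$$

*Proof.* Take $y_0=0$. We claim that, for small $\varepsilon$, condition (9) implies one of two alternatives: either $0\notin\Sigma(\pi)$, or (9) holds at some radius in $(0,r/4]$.

Otherwise take counterexamples with $r=1$ and $\varepsilon_k\to0$, and apply Lemma 6(i) with $e_k=\varepsilon_k$. The limit $V$ is continuous by Lemma 5(a).

- If $V(0)=0$, Lemma 5(a) gives $\theta\le\frac14$ such that the mean of $g(V)$ over $B_\theta$ is less than $\theta^p$. Then (9) holds at radius $\theta$ for large $k$.
- If $V(0)\ne0$, choose $\theta\le\frac14$ such that the mean of $D(V,V(0))$ over $B_\theta$ is less than $\varepsilon_0|V(0)|^p$. For large $k$, Proposition 2 applies at radius $\theta$ with $a=\varepsilon_kV(0)$.

Both cases are contradictions, which proves the claim.

It remains to treat the case where (9) holds along radii $r_j\to0$. Suppose a pair at $y=0$ has displacement $z\ne0$, and put $t_j=r_j/(2|z|)$. By (9) there are pairs with $|y'+t_jz|\le r_j/(8C_0)$ and $z'=O(r_j)$. Lemma 1 gives $r_j/2\le r_j/8+o(r_j)$, which is impossible. So the only pair at $0$ has $z=0$. ∎

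**Proof of Theorem 1(b).** Leaving the common mass $\min(\rho_0,\rho_1)$ in place shows that the optimal cost tends to $0$ with $\delta$. For small $\delta$, Proposition 3 therefore applies, with one fixed radius, at all points of a neighbourhood of $A$. ∎

**Proof of Theorem 1(a).** Extend $v$ to a Lipschitz map on $\mathbb R^2$. Lipschitz maps send null sets and their own critical sets to null sets. Hence $\pi$-almost every pair $(x_0,y_0)$ lies in $\Omega_0\times\Omega_1$ and has a midpoint $m_0$ with these properties:

- $m_0$ is a density point of $E$, and $v$ is differentiable at $m_0$;
- $\nabla T_0(m_0)$ and $\nabla T_1(m_0)$ are invertible;
- if $z_0=v(m_0)$ is zero, then $\nabla v(m_0)=0$.

It suffices to show that $y_0\notin\overline\Sigma$ for every such pair.

First, pairs with $y$ near $y_0$ satisfy $|m-m_0|=O(|y-y_0|)$. Otherwise there are pairs with $y_k\to y_0$ and $|y_k-y_0|=o(|w_k|)$, where $w_k=z_k-z_0\neq0$. Choose $r_k$ with $|y_k-y_0|=o(r_k)$ and $t_k=r_k/|w_k|\to0$. Since $m_0$ is a density point and $\nabla T_1(m_0)$ is invertible, there are pairs with
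$$y'=y_0-t_kw_k+o(r_k),\qquad z'=z_0+O(r_k).$$
Lemma 1 then gives $r_k\le o(r_k)$, a contradiction. The same argument applies to $x$.

Consequently, with $M=\nabla T_0(m_0)\nabla T_1(m_0)^{-1}$, all pairs with $|x-x_0|\le r$ or $|y-y_0|\le r$ satisfy
$$x-x_0=M(y-y_0)+o(r).$$
If $z_0\ne0$, Lemma 4 gives $y_0\notin\overline\Sigma$. If $z_0=0$, then $M=I$, and mass balance gives $\rho_0(y_0)=\rho_1(y_0)$. Divide both densities by this value. For small $r$, condition (9) then holds at every centre in $B_r(y_0)$. Proposition 3 gives $y_0\notin\overline\Sigma$. ∎

## 8. Proof of Theorem 2

Let $\varphi,V,\gamma$ be as in Lemma 5(b). Then $\varphi$ has degree $1+\gamma(p-1)<p$, and
$$|V(m+b)-V(m)|\le C|m|^{\gamma-1}|b|\qquad(m\ne0,\ b\in\mathbb R^2).\tag{10}$$

We need a sufficient condition for (4). Suppose $\psi$ is $C^1$ in a disc centred at $m$, and the field $v=\nabla H(\nabla\psi)$ satisfies $|v(m+b)-v(m)|\le L|b|$ there, with $L\le1$. By (3), the first-order Taylor remainder of $\psi$ is at most $CL^{\min(1,p-1)}(|v(m)|+|b|)^{p-2}|b|^2$. So there is $L_0>0$ such that $L\le L_0$ implies, in that disc,
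$$|\psi(m+b)-\psi(m)-\langle\nabla g(v(m)),b\rangle|\le\tfrac14\min_\pm D(v(m)\pm2b,v(m)).\tag{11}$$

**Step 1. Optimal plans that follow the saddle.** By (10), we can fix $R_0$ so large that $\varphi$ satisfies (11) for $|m|\ge R_0$ and all $b$. Increasing $R_0$ and cutting $V$ off near $0$, we obtain a smooth $1$-Lipschitz field $\widetilde V$ equal to $V$ outside $B_{R_0}$.

The maps $F_0=\mathrm{id}-\widetilde V/2$ and $F_1=\mathrm{id}+\widetilde V/2$ are diffeomorphisms with Jacobians at least $\frac14$. The Jacobians differ by $\operatorname{div}\widetilde V$. Since $\operatorname{div}V=0$, they agree outside $B_{R_0}$, and $|F_0(B_{R_0})|=|F_1(B_{R_0})|$.

For large $R$, let $\pi_R$ be the optimal plan between Lebesgue measure on $F_0(B_R)$ and on $F_1(B_R)$. Define a competitor $\widetilde\pi$ by coupling $F_0(m)$ with $F_1(m)$ for $R_0\le|m|\le R$, and coupling $F_0(B_{R_0})$ with $F_1(B_{R_0})$ in any fixed way.

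Let $\widetilde u_0,\widetilde u_1$ be obtained from $\varphi$ by (5), and put
$$S(x,y)=g(y-x)-\widetilde u_1(y)+\widetilde u_0(x)\ge0.$$
Define $S_R\ge0$ in the same way from the potentials of $\pi_R$. The function $S$ vanishes on the outer part of $\widetilde\pi$, so $A_0=\int S\,d\widetilde\pi$ does not depend on $R$. The two plans have the same marginals, hence
$$\int S\,d\pi_R+\int S_R\,d\widetilde\pi=A_0.\tag{12}$$

Let $y=F_1(m)$ with $|m|\ge R_0$, and let $x=y-z$. Insert the point $(x+y)/2$ in the supremum defining $\widetilde u_0(x)$. By (11), this gives $S(x,y)\ge\frac14D(z,V(m))$. So the displacement $z_R$ of $\pi_R$ satisfies
$$\int_{F_1(B_R\setminus B_{R_0})}D\big(z_R(y),V(F_1^{-1}y)\big)\,dy\le4A_0.\tag{13}$$

Let $E_R$ and $v_R$ be the midpoint set and midpoint field of $\pi_R$. For $m\in E_R$ with $R_0\le|m|\le R$, exchange endpoints between $(F_0(m),F_1(m))$ and the pair of $\pi_R$ with midpoint $m$. Since $S_R\ge0$ and $S_R$ vanishes on pairs,
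$$S_R(F_0(m),F_1(m))\ge g(V)+g(v_R)-2g\big(\tfrac{V+v_R}2\big).$$
By (3) and (12),
$$\int_{E_R\cap(B_R\setminus B_{R_0})}D(v_R,V)\,dm\le CA_0.\tag{14}$$

**Step 2. Regularity away from the centre.** Let $R_1\le|y_0|\le R/2$, $a=V(y_0)$ and $r=\kappa|y_0|$. Then $|a|\asymp|y_0|^\gamma$. For small $\kappa$ and large $R_1$, the estimates (3), (10) and (13) give
$$\mathcal E(a,r)\le CA_0r^{-2}+C(\kappa+|y_0|^{\gamma-1})^2|a|^p .$$
Both densities equal $1$ on $B_{2r}(y_0)$. Fix $\kappa$ small and then $R_1$ large, independently of $R$. Proposition 2 shows that $\Sigma(\pi_R)$ does not meet $\{R_1\le|y|\le R/2\}$. Hence $z_R$ is continuous there.

By (13) and Lemma 2, pairs with an endpoint in $\overline B_{R/2}$ have displacement $o(R)$. Apply Brouwer's theorem to $y\mapsto m+z_R(y)/2$ on $\overline B_{R/100}(m)$. It shows that $E_R$ contains the annulus $\{R/8<|m|<R/3\}$. By Lemma 3, $\operatorname{div}v_R=0$ there.

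Suppose a $2C_0$-Lipschitz field $v$ satisfies $|v(m)-V(m)|\ge\beta|V(m)|$ at a distant point $m$, where $0<\beta<1$. Then $|v-V|\ge\beta|V(m)|/2$ on a disc of radius $c\beta|V(m)|$ about $m$. Over that disc,
$$\int D(v,V)\ge c(\beta)\,|m|^{\gamma(p+2)}.\tag{15}$$
Comparing (15) with (14), we get $R^{-\gamma}v_R(R\,\cdot)\to V$ locally uniformly in $\{\frac18<|m|<\frac13\}$. Since $V\ne0$ there, equation (2) is uniformly elliptic with smooth coefficients along these solutions. Interior estimates improve the convergence to $C^\infty_{\rm loc}$.

**Step 3. For large $R$, the set $\Sigma(\pi_R)$ meets $B_{R_1}$.** Suppose this fails along a sequence $R\to\infty$. Then $z_R$ is continuous on $\overline B_{R/2}$. As in Step 2, $E_R\supset B_{R/3}$ and $\operatorname{div}v_R=0$ there. The fields $v_R$ are uniformly Lipschitz, and locally bounded by (14). A subsequence converges to a Lipschitz field $v$ on $\mathbb R^2$ with
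$$\operatorname{div}v=0,\qquad\nabla g(v)=\nabla\psi\ \text{ for some }\psi\in C^1,\qquad\int_{|m|>R_0}D(v,V)<\infty .$$
By (15), $|v-V|\le|V|/2$ for large $|m|$.

Let $N_r=B_{2r}\setminus B_r$. Test $\operatorname{div}(v-V)=0$ with $\eta\,(\psi-\varphi-c)$, where $\eta$ is a standard cutoff between $B_r$ and $B_{2r}$ and $c$ is the mean of $\psi-\varphi$ over $N_r$. Poincaré's inequality and (3) give, as $r\to\infty$,
$$\begin{aligned}\int_{B_r}\langle v-V,\nabla g(v)-\nabla g(V)\rangle&\le C\|\nabla g(v)-\nabla g(V)\|_{L^2(N_r)}\|v-V\|_{L^2(N_r)}\\&\le Cr^{\gamma(p-2)}\int_{N_r}|v-V|^2\le C\int_{N_r}D(v,V)\to0 .\end{aligned}$$
Hence $v=V$. This is impossible, because $V$ is not Lipschitz at $0$.

**Step 4. Cutting off.** We first construct a compactly supported $\Psi\in C^1(\mathbb R^2)$ such that $\Psi-\varphi$ is constant on $B_1$ and $W=\nabla H(\nabla\Psi)$ is smooth off $0$.

Let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ near $0$. By Sard's theorem, choose a regular value $c>0$ of $\chi\varphi/(1-\chi)$ on $\{0<\chi<1\}$. Put $\Phi=\chi\,(c+\varphi)$. The origin is the only critical point of $\Phi$ at level $c$. It is an isolated critical point, so by compactness there are no others at nearby levels. Choose a smooth $\beta\ge0$, supported in such a neighbourhood of $c$ inside $(0,\infty)$ and equal to $1$ near $c$. Set
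$$\Psi=\int_0^{\Phi}\beta(t)^{p-1}\,dt .$$
Then $W=\beta(\Phi)\nabla H(\nabla\Phi)$ is smooth off $0$, and $\Psi-\varphi$ is constant near $0$. By homogeneity, we may rescale so that this holds on $B_1$. Fix $L$ with $\operatorname{spt}\Psi\subset B_L$.

Now shrink $\pi_R$ by the factor $R$. Denote its midpoint set, field and potential by $E,v,\psi$, and put $\sigma=R^{\gamma-1}$. After adjusting the constant in $\psi$, the following hold as $R\to\infty$.

1. Pairs with an endpoint or midpoint in $B_{1/3}$ have displacement $o(1)$, and every point of $B_{1/3}$ is within $o(1)$ of $E$. This follows from Step 2 and the Lipschitz bound on $v$.
2. $\sigma^{1-p}\psi\to\Psi$ in $C^\infty_{\rm loc}$ on $\{\frac18<|m|<\frac13\}$, by Step 2.
3. $\psi\to0$ uniformly on $B_{1/3}$. Indeed, $\nabla u_1=o(1)$ on $B_{1/2}$ and $\psi=u_1\circ T_1-g(v)/2$ on $E$. Then use (4) and item 1.

Take a smooth cutoff $\zeta$ equal to $1$ on $B_{1/4}$ and supported in $B_{3/10}$. Set
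$$\widehat\psi=\zeta\psi+(1-\zeta)\sigma^{p-1}\Psi .$$
On $\{|m|\ge\frac17\}$ the field $\nabla H(\nabla\widehat\psi)$ is smooth, and each of its $C^j$ norms is $O(\sigma)$. Let $\widehat v$ be a smooth field on $\mathbb R^2$ with the same bounds that agrees with it for $|m|\ge\frac16$. The maps $\widehat T_0=\mathrm{id}-\widehat v/2$ and $\widehat T_1=\mathrm{id}+\widehat v/2$ are diffeomorphisms for large $R$.

Define a new plan on the whole plane. Keep the part of the old plan with $|m|\le\frac15$. For $|m|>\frac15$, couple $\widehat T_0(m)$ with $\widehat T_1(m)$ with weight $\det\nabla\widehat T_1\,dm$.

We have $\widehat v=v$ on $\{\frac16<|m|<\frac14\}$. Together with item 1, this shows that the marginals of the retained part are Lebesgue measure on $\widehat T_i(B_{1/5})$. So the new plan has $\rho_1=1$ everywhere. Its other density is $1$ on $\widehat T_0(B_{1/5})$, and elsewhere it is
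$$\rho_0=\frac{\det\nabla\widehat T_1}{\det\nabla\widehat T_0}\circ\widehat T_0^{-1}.$$
This quotient equals $1$ near the interface, because $\operatorname{div}\widehat v=0$ near $|m|=\frac15$. Thus $\rho_0$ is smooth, equals $1$ outside $B_L$, and tends to $1$ in every $C^j$.

For large $R$, every new pair satisfies (4) with $\widehat\psi$:

- For $|b|\ge\frac1{100}$, this holds because $\widehat\psi$ and all displacements tend to $0$ uniformly.
- For $|b|<\frac1{100}$ and $|m|\le\frac15$, it is the old inequality (4).
- For $|b|<\frac1{100}$ and $|m|>\frac15$, it follows from (11).

Formula (5) therefore gives continuous potentials on $\mathbb R^2$ for the new plan, and they vanish outside $B_L$. The plan is the identity outside $B_L$. It still contains the two pairs with a common parameter found in Step 3.

**Step 5. Infinitely many copies.** Choose pairwise disjoint closed discs $\Delta_j\subset\Omega$ with dense union and total area less than $\varepsilon$. Place in $\Delta_j$ a copy of the plan from Step 4, scaled so that $\overline B_{L+1}$ becomes $\Delta_j$. Take $R=R_j$ so large that its density satisfies
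$$\|\rho_0^j-1\|_{C^{k+j}}<2^{-j}\min(\varepsilon,\tfrac12).$$
Then $\rho_0=1+\sum_j(\rho_0^j-1)$ is smooth and positive, and $\|\rho_0-1\|_{C^k}<\varepsilon$.

Let $u_0^j,u_1^j$ be the potentials of the $j$th copy. They vanish outside $\Delta_j$ and tend uniformly to $0$ as $j\to\infty$. So the sums $u_i=\sum_ju_i^j$ are continuous.

We check that $u_1(y)-u_0(x)\le g(y-x)$. Only the case $x\in\Delta_i$, $y\in\Delta_j$ with $i\ne j$ is new. Choose a point $w$ of the segment $[x,y]$ outside both discs. Since $g$ is homogeneous of degree $p>1$,
$$u_1^j(y)-u_0^i(x)\le g(y-w)+g(w-x)\le g(y-x).$$
Equality $u_1(y)-u_0(x)=g(y-x)$ holds on the pairs of each copy inside its disc, and on the diagonal outside the discs.

Let $f=u_0$ on $\overline\Omega$ and $f=+\infty$ elsewhere. Then $\mathcal P_{f,g}$ transports $\mathbf 1_\Omega$ to $\rho_0$, and every $\Delta_j$ contains a point of $\Sigma$. Each neighbourhood of a point of $\Omega\setminus\bigcup_j\Delta_j$ meets infinitely many discs, and their radii tend to $0$. Such a point therefore lies in $\overline\Sigma$. Hence$$|\Omega\setminus\overline\Sigma|\le\sum_j|\Delta_j|<\varepsilon.\qquad∎$$

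## Bibliography

[1] G.E. Ivanov, Well-posedness and subdifferential calculus of optimal value and infimal convolution, lecture slides.

[2] W. Gangbo and R.J. McCann, The geometry of optimal transportation, Acta Math. 177 (1996), 113–161.

[3] A.V. Kolesnikov and E. Milman, Local $L^p$-Brunn–Minkowski inequalities for $p<1$, Mem. Amer. Math. Soc. 277 (2022).

[4] E.A. Coddington and N. Levinson, Theory of Ordinary Differential Equations, McGraw-Hill (1955).

[5] A. Figalli and Y.-H. Kim, Partial regularity of Brenier solutions of the Monge–Ampère equation, Discrete Contin. Dyn. Syst. 28 (2010), 559–565.

[6] G. De Philippis and A. Figalli, Partial regularity for optimal transport maps, Publ. Math. IHÉS 121 (2015), 81–112.

[7] M. Goldman and F. Otto, A variational proof of partial regularity for optimal transportation maps, Ann. Sci. Éc. Norm. Supér. 53 (2020).

[8] F. Otto, M. Prod'homme and T. Ried, Variational approach to regularity of optimal transport maps: general cost functions, Ann. PDE 7 (2021).

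[9] M. Goldman and L. Koch, Partial regularity for optimal transport with $p$-cost away from fixed points, preprint (2024).

[10] G. Loeper, On the regularity of solutions of optimal transportation problems, Acta Math. 202 (2009), 241–283.

[11] C. Villani, Optimal Transport: Old and New, Springer (2009).

[12] C.E. Gutiérrez and A. Montanari, Differentiability of monotone maps related to non-quadratic costs, arXiv:2409.19127.

[13] S. Bianchini and K.T. Nguyen, Compactness estimates for solutions to Hamilton–Jacobi equations with general strictly convex Hamiltonians, arXiv:2612.27011.

[14] T. Iwaniec and J.J. Manfredi, Regularity of $p$-harmonic functions on the plane, Rev. Mat. Iberoamericana 5 (1989), 1–19.

[15] K. Astala, T. Iwaniec and G. Martin, Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane, Princeton University Press (2009).

[16] P. Hartman and A. Wintner, On the local behavior of solutions of non-parabolic partial differential equations, Amer. J. Math. 75 (1953), 449–476.

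[17] L. Koch, Geometric linearisation for optimal transport with strongly $p$-convex cost, Calc. Var. Partial Differential Equations 63 (2024).
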